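# On the Complexity of Predicting the Outcome of a Continuous-Time Resource Allocation Algorithm over Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu, Xue, Jia and Qin proposed a Laplacian penalty algorithm that converges to some optimal solution of a convex resource allocation problem. This paper asks on which networks one can tell which solution it will be. We consider one resource, zero cost, interval constraints, unit edge weights and rational data written in binary. On paths and cycles, the limit is computable exactly in polynomial time. On trees of maximum degree three, it is PSPACE-complete to distinguish whether a given agent ends at least 90% full or at most 10% full. The hard instances use intervals of exponentially different lengths. On every connected graph, the limit can be approximated in time polynomial in the input size and in the ratio of the initial violation to the tolerance. If one additional scaled linear constraint is allowed, it is also PSPACE-hard on such trees to approximate the time of entering the feasible region within a factor exponential in the number of agents.**

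***Index Terms*—Continuous-time algorithm, resource allocation, tree network, play operator, PSPACE-completeness.**

## I. INTRODUCTION

In Laplacian gradient algorithms for resource allocation, each agent passes resource to the neighbors whose marginal cost is lower than its own (see [2], [3]). Local constraints can be handled by an exact penalty, as in [2]. In [1], the penalty has the growing gain $(t+1)^2$, and the state is shown to become feasible in finite time and to converge to an optimal solution without strict convexity. The optimal solution is then generally not unique. Two optimal solutions have the same total cost, but they may treat an individual agent very differently. It is therefore natural to ask which one the algorithm delivers, and how the answer depends on the network.

Related models suggest a simple answer, at least on trees. With zero cost and upper limits only, the algorithm is a continuous-time divisible sandpile, whose final state is given by an obstacle problem ([4]). Prediction of the discrete sandpile is P-complete on the three-dimensional lattice ([5]), but takes nearly linear time on trees ([6]). Some optimization algorithms are known to be PSPACE-hard to predict. For instance, this was proved for the optimal solution returned by Dantzig's simplex rule in [7], and for online gradient descent in [8]. Those reductions write a program into a constraint matrix or a sequence of training examples. Information processing by externally driven hysteretic elements was studied in [9].

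Much less freedom is available here. The system has no external input, the matrix is the Laplacian of an unweighted tree, and each agent stores one number. The optimization problem itself is trivial, and no signal can be split and recombined along two routes. To our knowledge, the prediction problem for this algorithm has not been studied. The main results, all for one resource, zero cost and unit weights, are listed below.

- With interval constraints and binary-encoded data, predicting the selected solution is PSPACE-complete on trees of maximum degree three (Theorems 4.1 and 4.2). The key step is a device that doubles the frequency of a signal while reading it only once.
- The degree bound is sharp. For maximum degree two, the trajectory of $n$ agents has at most $2n^2$ linear pieces and its limit is computable in polynomial time (Theorem 4.3). On trees of maximum degree three, it can have $2^{\Omega(n^{1/3})}$ pieces (Example 1).
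- With one additional scaled constraint, the finite entry time of [1, Theorem 4.1] is PSPACE-hard to approximate on such trees within $2^{p(n)}$, for any fixed polynomial $p$ (Corollary 5.1).

Two ingredients are borrowed. Evaluating a quantified formula along an exponentially long list of assignments is the idea behind the hardness of model checking on compressed paths ([10]). Our attenuators and converters are the R–2R ladders of electronics ([11]).

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum norm of a function on $[0,\infty)$. We write $a^+=\max\{a,0\}$, and $a=b\pm c$ means $|a-b|\le c$. A *signal* is a locally Lipschitz function $w:[0,\infty)\to\mathbb R$ with $w(0)=0$. The identity signal is denoted by $s$. The triangular wave of half-period $h$ is $W_h(s)=\operatorname{dist}(s,2h\mathbb Z)$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

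### A. The Play Operator

*Lemma 2.1:* ([12]) Let $I\ni0$ be a closed interval, possibly unbounded. For each signal $w$, there is a unique signal $p=\mathcal P_I[w]$ such that $w-p\in I$ and, almost everywhere,
$$p'>0\Rightarrow w-p=\sup I,\qquad p'<0\Rightarrow w-p=\inf I.$$
The operator $\mathcal P_I$ is causal and nonexpansive for $\|\cdot\|_\infty$, and $p'\in\{0,w'\}$ almost everywhere.

The definition gives $c\,\mathcal P_I[w]=\mathcal P_{cI}[cw]$ for $c\ne0$, and
$$\mathcal P_{(-\infty,\rho]}[w](s)=\max_{0\le\sigma\le s}(w(\sigma)-\rho)^+.\tag{1}$$
If $w$ is nondecreasing, then $w-\mathcal P_{[0,1]}[w]=\min\{w,1\}$.

### B. Graph Theory

All graphs are simple, undirected and connected, with $n$ vertices and unit weights. The Laplacian $L$ has norm at most $n$. On vectors with zero sum, put $\|\xi\|_*^2=\xi^{\mathrm T}L^\dagger\xi$. For such $\xi$ and every $y\in\mathbb R^n$,
$$\xi^{\mathrm T}L^\dagger Ly=\xi^{\mathrm T}y,\qquad \|\xi\|\le\sqrt n\,\|\xi\|_*.\tag{2}$$

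### C. Problem Formulation

For one resource, the problem in [1] is to minimize $f(x)=\sum_if^i(x_i)$ subject to $\sum_ix_i=b$ and $g_{ik}(x_i)\le0$. With $J(x)=\sum_{i,k}g_{ik}(x_i)^+$, the algorithm is
$$\dot x(t)\in-L\big(\partial f(x(t))+(t+1)^2\partial J(x(t))\big),\qquad x(0)=x^0.\tag{3}$$

*Definition 2.1:* A *box instance* consists of a graph, intervals $I_i=[l_i,r_i]$ with $l_i<r_i$, and a vector $x^0$ such that $b=\sum_ix_i^0$ satisfies $\sum_il_i<b<\sum_ir_i$. The data are rational and written in binary. The cost is $f=0$, and the constraints of agent $i$ are $x_i-r_i\le0$ and $l_i-x_i\le0$.

A box instance satisfies Assumption 2.1 of [1]. Its penalty is $J=\sum_iJ_i$ with $J_i=\operatorname{dist}(\cdot,I_i)$. In the time $s=((t+1)^3-1)/3$, algorithm (3) becomes
$$x'=-Ly,\qquad y_i\in\partial J_i(x_i)\subseteq[-1,1].\tag{4}$$
This is the gradient flow of $J$ for $\|\cdot\|_*$ on the hyperplane $\sum_ix_i=b$, so it has a unique global solution ([13]). Put $u(s)=\int_0^sy$. Then
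$$x_i=x_i^0+\sum_{j\sim i}(u_j-u_i),\tag{5}$$
and $u_j-u_i$ is the net amount sent from $j$ to $i$.

*Lemma 2.2:* In a box instance, an agent that is in its interval stays there. The state is feasible and constant for $s\ge nJ(x^0)$. Taking $y=0$ from then on, one has $\|u_i\|_\infty\le nJ(x^0)$.

*Proof:* If $x_i>r_i$, then $y_i=1\ge y_j$ for all $j$, so $x_i'\le0$. The lower limit is symmetric, which proves the first claim.

If $x_i>r_i$, some agent $j$ has $x_j<r_j$, and hence $y_j\le0$. The Cauchy–Schwarz inequality along a path from $i$ to $j$ gives $y^{\mathrm T}Ly\ge1/n$. The same holds if $x_i<l_i$. Thus $\frac{\mathrm d}{\mathrm ds}J(x)=-y^{\mathrm T}Ly\le-1/n$ almost everywhere while $J(x)>0$. Feasible points are equilibria, and $|y_i|\le1$. ∎

Denote the final state by $x^\infty$. We study the following promise problem.

*Prediction problem:* Given a box instance and an agent $o$ with $I_o=[0,\kappa]$, distinguish $x_o^\infty\le0.1\kappa$ from $x_o^\infty\ge0.9\kappa$.

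## III. READ-ONCE FORMULAS AND THEIR REALIZATION ON TREES

In this section, a class of formulas for signals is introduced. We show that small formulas generate exponentially fast clocks, and that algorithm (4) simulates every formula on a tree.

*Definition 3.1:* A *formula* is a rooted tree with three kinds of nodes.

1) A leaf outputs $\alpha s$, where $\alpha\in\mathbb Q$.
2) A binary node outputs the sum of its two inputs.
3) A unary node with input $w$ outputs
$$\mathcal E_{I,j}[w]=\frac{jw+\mathcal P_I[w]}{j+1},\qquad j\in\{0,1,\dots,45\},$$
where $I\ni0$ is a nondegenerate closed interval with rational or infinite ends.

The *weight* $\Lambda$ is the sum of $|\alpha|$ over the leaves. A *$(T,U)$-perturbed output* is obtained by replacing each leaf $\alpha s$ with a signal that equals $\alpha s$ on $[0,T]$ and has supremum norm at most $|\alpha|U$.

By Lemma 2.1, the output of a formula is $\Lambda$-Lipschitz. A perturbed output agrees with it on $[0,T]$ and has supremum norm at most $\Lambda U$. Multiplying all leaves and intervals by a rational $c\neq0$ multiplies the output by $c$. Hence rational linear combinations of formulas are formulas.

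Fix a horizon $T$. A formula *generates* a function $w$ if its output is $w-w(0)$ on $[0,T]$. Let $w:\mathbb R\to\mathbb R$ be piecewise linear with rational vertices and a periodic derivative of mean $\mu$. For rational $c$, define
$$\mathcal A_c[w](s)=\max_{\sigma\le s}\{w(\sigma)+c(s-\sigma)\}\quad(c<\mu),$$
$$\mathcal B_c[w](s)=\min_{\sigma\le s}\{w(\sigma)+c(s-\sigma)\}\quad(c>\mu).$$

*Lemma 3.1:* Let $\epsilon=j_1/j_2$ with integers $0\le j_1<j_2\le46$. By adding a bounded number of nodes to one copy of a formula generating $w$, one can generate $\epsilon w+(1-\epsilon)\mathcal A_c[w]$. The same holds for $\mathcal B_c$.

*Proof:* Put $\omega=w-w(0)-cs$, $\rho=\mathcal A_c[w](0)-w(0)\ge0$, $I=(-\infty,\rho]$ and $p=\mathcal P_I[\omega]$. By (1), $\mathcal A_c[w](s)-\mathcal A_c[w](0)=cs+p(s)$ for $s\ge0$. It therefore suffices to produce $p+\epsilon(\omega-p)$.

For $\epsilon=0$, use $\mathcal E_{I,0}$. For $\lambda>0$, the definition of the play gives $\mathcal P_{\lambda I}[p+\lambda(\omega-p)]=p$. Thus $\mathcal E_{\lambda I,j}$ turns $p+\lambda(\omega-p)$ into the same expression with $\lambda j/(j+1)$ in place of $\lambda$. Start from $\lambda=1$ and use $j=j_1,\dots,j_2-1$. The product telescopes to $\epsilon$. Finally, $\mathcal B_c[w]=-\mathcal A_{-c}[-w]$. ∎

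*Lemma 3.2:* Let $T=2^k$ with $k\ge1$, and let $h\in\{\frac12,1,2,4,\dots,T\}$. A formula generating $W_h$, with $O(k)$ nodes, weight $2^{O(k)}$ and numbers of $O(k)$ bits, can be constructed in time polynomial in $k$.

*Proof:* The leaf $s$ generates $W_T$, so it suffices to pass from $W_h$ to $W_{h/2}$. The operations below commute with the dilations $w\mapsto\lambda w(\cdot/\lambda)$, $\lambda>0$. We may thus take $h=8$. Define
$$
\begin{aligned}
w_0&=\tfrac9{16}\big(\mathcal B_{7/9}[W_8]-\tfrac79s\big),\\
w_1&=w_0+\tfrac{39}7\mathcal A_{-7/13}[w_0]+3s,\\
w_2&=2\big(w_1+35\,\mathcal B_{1/7}[w_1]\big)-9s.
\end{aligned}
$$
By Lemma 3.1 with $\epsilon=0$, $7/46$ and $1/36$, each line needs only one copy of the preceding formula.

The operator $\mathcal B_{7/9}$ replaces the graph of $W_8$ over $[0,9]$ with its chord, and likewise in each period. All derivatives have period 16, and their values are as follows.

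| Slope of | on $[6,9]$ | on $[9,16]$ | on $[16,20]$ | on $[20,22]$ |
|---|---|---|---|---|
| $w_0$ | $0$ | $-1$ | $0$ | $0$ |
| $\mathcal A_{-7/13}[w_0]$ | $0$ | $-7/13$ | $-7/13$ | $-7/13$ |
| $w_1$ | $3$ | $-1$ | $0$ | $0$ |
| $\mathcal B_{1/7}[w_1]$ | $1/7$ | $1/7$ | $1/7$ | $0$ |
| $w_2$ | $7$ | $-1$ | $1$ | $-9$ |

For the second row, $w_0+7s/13$ loses $42/13$ on $[9,16]$ and regains it exactly at $22$. For the fourth row, $w_1-s/7$ gains $60/7$ on $[6,9]$ and has lost it exactly at $20$.

After adding a constant, the graph of $w_2$ has the vertices
$$(6,-14),\ (9,7),\ (16,0),\ (20,4),\ (22,-14).$$
Hence $\mathcal A_{-1}[w_2]$ has the vertices
$$(8,0),\ (9,7),\ (16,0),\ (20,4),\ (24,0).$$
Applying $\mathcal B_1$ replaces $(9,7)$ with $(12,4)$, and the result is $W_4$.

Each halving adds a fixed list of nodes, with intervals scaled by $h/8$, and multiplies the older data by a fixed rational number. There are at most $k+1$ halvings, which gives the stated bounds. ∎

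Next, formulas are realized by algorithm (4).

*Theorem 3.1:* There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $1\le T\le2^m$ be integers, and put $U=200m^6T$. Let a formula have fewer than $m$ nodes and weight $\Lambda\le2^m/T$. In time polynomial in $m$ and the encoding length of the formula, one can construct a box instance on a tree of maximum degree three such that $n\le10m^3$ and $nJ(x^0)\le U$. It has an agent $o$ with $I_o=[0,\kappa]$ satisfying
$$\big\|x_o/\kappa-(\tilde z-\mathcal P_{[0,1]}[\tilde z])\big\|_\infty\le0.1\tag{6}$$
for some $(T,U)$-perturbed output $\tilde z$ of the formula.

*Proof:* Add a new root $o$ labeled $\mathcal E_{[0,1],0}$. Put
$$q_k=2^k-2^{-k},\quad\tau=\frac{q_1}{q_m},\quad\kappa=2^{-2m^2},\quad\delta=\tau^2\kappa,\quad M=3m^2.$$
Then $2^{-m}<\tau\le2^{1-m}$. Let $\gamma_v=3/2$ for a binary node $v$, and $\gamma_v=1$ otherwise. Define scales by $\kappa_o=\kappa$ and $\kappa_w=\gamma_v\kappa_v/\tau$ for each child $w$ of $v$. Thus $\kappa\le\kappa_v\le2^{m(m+1)}\kappa$. For $m\ge3$, it follows that
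$$2\kappa_v\Lambda<1,\qquad2^{-M}T\le\delta,\qquad\delta/\kappa_v\le\tau^2.\tag{7}$$

*Step 1: The network.* We use four types of agents.

- A *wire* has interval $[-\delta,\delta]$.
- A *ground* has interval $[-7U,7U]$.
- A *positive source* has interval $[-7U,0]$ and initial state $2T$. A *negative source* has interval $[0,7U]$ and initial state $-2T$.
- A *play agent* has an interval specified below, intersected with $[-7U,7U]$.

All agents other than sources start at $0$.

A *ladder of length $\ell$* is a path $v_0,\dots,v_\ell$ whose inner agents are wires. Each inner agent $v_k$ has one further neighbor, a wire, which is in turn joined to a degree-one agent called the $k$th *terminal*.

Create an agent, called a *hub*, for each node of the formula. Join each hub to the hub of its parent by a ladder of length $m$ whose terminals are grounds. Join $o$ to a new ground in the same way. The hubs are completed as follows.

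- The hub of a binary node is a wire.
- For a unary node $v$ labeled $\mathcal E_{I,j}$, attach a path of $j$ edges from $v$ to a play agent $v^*$ with interval $\kappa_vI/(j+1)$. All other agents of this path, including $v$, are wires. If $j=0$, then $v^*=v$.
- The hub of a leaf $v$ labeled $\alpha_vs$ is a wire. Attach to it a *converter*: a ladder of length $M$ with $v_0=v$, whose far end is a wire joined to a new ground. By (7), truncating $2\kappa_v\alpha_v$ toward zero gives $\beta_v=\sum_{k=1}^{M-1}b_k2^{-k}$ with $b_k\in\{0,\operatorname{sgn}\alpha_v\}$. The $k$th terminal is a ground if $b_k=0$, and a source of sign $b_k$ otherwise.

The graph is a tree of maximum degree three, with $n\le m(9m^2+3m)+1\le10m^3$ for $m\ge4$. All intervals contain $0$, there is a ground, and $|b|\le2Tn<7U$. Hence this is a box instance.

Since $nJ(x^0)\le2Tn^2\le U$, Lemma 2.2 gives $\|u_i\|_\infty\le U$. By (5), $|x_i|\le2T+6U<7U$. Thus the limits $\pm7U$ are never reached, and $u_i\equiv0$ for every ground. A source has degree one, so $|x_i'|\le2$ and it violates its constraint throughout $[0,T)$. On $[0,T]$ it therefore has $u_i=s$ or $u_i=-s$, according to its sign.

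*Step 2: Ladders.* Write $u_k$ for the value of $u$ at $v_k$, and $\hat u_k$ for its value at the $k$th terminal. Add (5) at $v_k$ to one half of (5) at its side wire. Since wires satisfy $|x_i|\le\delta$, this gives
$$u_{k-1}-\tfrac52u_k+u_{k+1}+\tfrac12\hat u_k=0\pm\tfrac32\delta.\tag{8}$$

For a grounded ladder of length $m$, multiply (8) by $q_{m-k}$ and sum over $k$. Since $q_{k-1}+q_{k+1}=\frac52q_k$ and $\sum_{k<m}q_k\le q_m$, one obtains
$$q_mu_1=q_{m-1}u_0+q_1u_m\pm2\delta q_m.$$
Moreover, $\frac12-q_{m-1}/q_m=2^{-m}\tau\in[0,\tau^2]$. The amount delivered to $v_0$ is thus
$$u_1-u_0=-\tfrac12u_0+\tau u_m\pm(\tau^2|u_0|+2\delta),\tag{9}$$
and symmetrically at the other end.

For a converter, multiply (8) by $2^{1-k}$, sum, and use $|u_{M-1}-2u_M|\le\delta$. This gives
$$u_1-u_0=-\tfrac12u_0+\tfrac12\sum_{k=1}^{M-1}2^{-k}\hat u_k\pm2\delta.\tag{10}$$

*Step 3: Hubs.* Put $\zeta_v=u_v/\kappa_v$ and $Y=\max_v\|\zeta_v\|_\infty<\infty$. For a leaf, let $a_v=(2\kappa_v)^{-1}\sum_k2^{-k}\hat u_k$. For any other node, let $a_v$ be the sum of $\zeta_w$ over its children.

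Exactly $2\gamma_v$ ladders meet $v$. By (7), (9) and (10), the total amount $F_v$ that they deliver satisfies
$$\frac{F_v}{\gamma_v\kappa_v}=a_v+e_v-\zeta_v,\qquad\|e_v\|_\infty\le\tau^2(3Y+4).\tag{11}$$
Here the parent contributes at most $\tau^2Y$ to $e_v$, and the terms $\tau^2|u_0|$ contribute at most $2\tau^2Y$.

For a binary node or a leaf, $F_v=x_v$, so $\|\zeta_v-a_v\|_\infty\le\|e_v\|_\infty+\tau^2$. For a leaf, also define
$$\theta_v=a_v+\Big(\alpha_v-\frac{\beta_v}{2\kappa_v}\Big)\min\{s,T\}.$$
Then $\theta_v=\alpha_vs$ on $[0,T]$, and $\|\theta_v-a_v\|_\infty\le\tau^2$ by (7). Since the truncation was toward zero, $\|\theta_v\|_\infty\le|\alpha_v|U$.

For a unary node, put $\zeta^*=u_{v^*}/\kappa_v$ and $\xi=x_{v^*}/\kappa_v$. The amount carried by an edge of the attached path is the sum of the states beyond that edge. Therefore,
$$a_v+e_v-\zeta_v=\xi\pm j\tau^2,\qquad\zeta_v-\zeta^*=j\xi\pm j^2\tau^2.$$
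It follows that
$$\zeta^*+(j+1)\xi=a_v+e_v\pm2j^2\tau^2,$$
$$(j+1)\zeta_v=j(a_v+e_v)+\zeta^*\pm2j^2\tau^2.$$
By Lemma 2.2, $(j+1)\xi\in I$. By (4), $\zeta^*$ increases only when $(j+1)\xi=\sup I$ and decreases only when $(j+1)\xi=\inf I$. Hence $\zeta^*=\mathcal P_I[\zeta^*+(j+1)\xi]$. Nonexpansiveness now yields
$$\|\zeta_v-\mathcal E_{I,j}[a_v]\|_\infty\le\|e_v\|_\infty+4j\tau^2.$$

*Step 4: The total error.* Let $\tilde z_v$ be the output of node $v$ when the leaves are replaced with the signals $\theta$ of Step 3. Each node introduces an error of at most $\varepsilon=\tau^2(3Y+184)$. Unary nodes are nonexpansive and every output is used once, so $\|\zeta_v-\tilde z_v\|_\infty\le m\varepsilon$ for all $v$. Consequently,
$$Y\le\Lambda U+m\varepsilon\le200m^62^m+m\tau^2(3Y+184).$$
Since $\tau^2\le4^{1-m}$, for large $m$ we get $Y=O(m^62^m)$ and $\varepsilon=O(m^62^{-m})$, with absolute constants.

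Finally, $x_o=F_o$. Let $\tilde z$ be the perturbed output at the child of $o$. By (11), the left side of (6) is at most $(2m+1)\varepsilon$, which is below $0.1$ for large $m$. ∎

## IV. COMPLEXITY ANALYSIS

The complexity of the prediction problem is determined in this section. We first show how a formula can compare two values of a signal while reading it once.

*Lemma 4.1:* Let $w$ be a $\Lambda$-Lipschitz signal and $h>0$. Put $c=\Lambda(s+W_h-W_{h/2})$ and
$$\mathcal G_h[w]=\mathcal P_{(-\infty,0]}[w+c]-c.$$
Then, for every integer $j\ge1$,
$$\mathcal G_h[w](2jh)=\max\{w((2j-1)h),\,w(2jh)\}.$$

*Proof:* On the four quarters of $[(2j-2)h,2jh]$, the slopes of $c$ are $\Lambda,3\Lambda,-\Lambda,\Lambda$. Also $c((2j-1)h)=c(2jh)=2\Lambda jh$. The maximum of $w+c$ on this interval is therefore
$$2\Lambda jh+\max\{w((2j-1)h),\,w(2jh)\}.$$
This quantity is nondecreasing in $j$, because $w$ is $\Lambda$-Lipschitz. The claim follows from (1). ∎

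*Theorem 4.1:* The prediction problem is PSPACE-hard for box instances on trees of maximum degree three.

*Proof:* It is PSPACE-complete to decide the truth of a sentence $Q_k\xi_k\cdots Q_1\xi_1\,\varphi$, where $\varphi$ is in conjunctive normal form ([14]). Put $H=2^{k+1}$ and $T=2H$. Every occurrence of a triangular wave below is generated on $[0,T]$ by its own copy of the formula in Lemma 3.2. In each use of $\mathcal G_h$, take for $\Lambda$ the weight of the input formula, rounded up to an integer.

For $0\le a<2^k$, write $a=\sum_i\xi_i(a)2^{i-1}$ in binary. On $[2a,2a+2]$, the signals $(s-W_{2^i})/2$ and $(s+W_{2^i})/2$ have slopes $\xi_i(a)$ and $1-\xi_i(a)$. They represent the literals $\xi_i$ and $\neg\xi_i$.

For a clause $C$, let $w_C$ be the sum of the signals of its literals, minus $s$. Its slope on $[2a,2a+2]$ is the number of true literals minus one. Using two copies of each $w_C$, form
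$$V_0=\sum_C\big(\mathcal G_1[w_C]-w_C\big).$$
By Lemma 4.1, $V_0(2a+2)$ is the number of clauses violated by the assignment $a$. For $i=1,\dots,k$, define
$$V_i=\begin{cases}\mathcal G_{2^i}[V_{i-1}],&Q_i=\forall,\\-\mathcal G_{2^i}[-V_{i-1}],&Q_i=\exists.\end{cases}$$
For $0\le a<2^{k-i}$, the value $V_i(2^{i+1}(a+1))$ is the maximum or the minimum, respectively, of $V_{i-1}(2^i(2a+1))$ and $V_{i-1}(2^i(2a+2))$. These two samples correspond to $\xi_i=0$ and $\xi_i=1$, with the higher variables given by $a$. By induction, $V_k(H)=0$ if the sentence is true, and $V_k(H)\ge1$ if it is false.

Each quantifier uses $V_{i-1}$ once, adds $O(k)$ nodes and multiplies the weight by $2^{O(k)}$. Thus $V_k$ has polynomial encoding length, and its weight is at most an integer $\Lambda_0\ge1$ of polynomial bit length.

It remains to protect the answer from what happens after time $T$, when the sources run out. Put $\Gamma=800m^6\Lambda_0$ and
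$$R=V_k+\Lambda_0s+\mathcal P_{[-\Gamma H,\infty)}[-\Gamma s],\qquad Z=\mathcal P_{(-\infty,\Lambda_0H]}[R].$$
The number of nodes of $Z$ does not depend on $m$, and its weight is at most $802m^6\Lambda_0$. Hence a polynomially large $m$ satisfies the hypotheses of Theorem 3.1.

Let $\tilde R$ and $\tilde Z$ be the outputs under any $(T,U)$-perturbation. On $[0,T]$, the last term of $R$ equals $-\Gamma(s-H)^+$. So $\tilde R$ is nondecreasing on $[0,H]$ and nonincreasing on $[H,T]$, with $\tilde R(H)=V_k(H)+\Lambda_0H$.

The last term of $R$ is nonincreasing for every input, so it is at most $-\Gamma H$ after time $T$. The other two terms together never exceed $2\Lambda_0U=\Gamma H$. Thus $\tilde R\le0$ after time $T$. By (1), $\tilde Z$ is nondecreasing and equals $V_k(H)$ for all $s\ge H$.

For the instance given by Theorem 3.1, inequality (6) now reads $x_o/\kappa=\min\{\tilde Z,1\}\pm0.1$. Therefore,
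$$\begin{aligned}\text{the sentence is true}&\ \Rightarrow\ x_o(s)\le0.1\kappa\ \text{ for all }s,\\ \text{the sentence is false}&\ \Rightarrow\ x_o^\infty\ge0.9\kappa.\end{aligned}\tag{12}$$
This is the required reduction. ∎

*Theorem 4.2:* For any box instance and rational $\varepsilon>0$, a point within distance $\varepsilon$ of $x^\infty$ can be computed in polynomial space. The running time is polynomial in the input size and $J(x^0)/\varepsilon$. In particular, the prediction problem is PSPACE-complete, both on arbitrary connected graphs and on trees of maximum degree three.

*Proof:* Assume $J(x^0)>0$. Put $S=nJ(x^0)$, $K=\lceil4n^3S^2/\varepsilon^2\rceil$ and $\eta=S/K$. Iterate $x^{k+1}=x^k-\eta Ly^k$, where $y_i^k$ is $1$, $-1$ or $0$ according as $x_i^k$ is above, below or in $I_i$. Let $\bar x$ be the linear interpolation. By (2) and the monotonicity of $\partial J$, on the $k$th step one has
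$$\frac12\frac{\mathrm d}{\mathrm ds}\|\bar x-x\|_*^2=-(y^k-y)^{\mathrm T}(\bar x-x)\le\|y^k-y\|\,\|\bar x-x^k\|\le2n^2\eta.$$
By Lemma 2.2, $x(S)=x^\infty$, so $\|x^K-x^\infty\|^2\le4n^3\eta S\le\varepsilon^2$.

Each iterate is $x^0$ plus $\eta$ times an integer vector with entries of magnitude at most $2nK$. It can thus be stored exactly in polynomial space. Taking $\varepsilon=\kappa/4$ solves the prediction problem, and Theorem 4.1 gives completeness. ∎

Next, we show that vertices of degree three are needed.

*Theorem 4.3:* For a box instance on a path or a cycle, the solution of (4) has at most $2n^2$ linear pieces before it stops, and $x^\infty$ is computable exactly in polynomial time.

*Proof:* By Lemma 2.2, the set of violating agents only shrinks. So there are at most $n$ phases on which this set is constant and nonempty. During a phase, the violating agents have fixed values $y_i\in\{-1,1\}$. They cut the other agents into segments that evolve independently. We exhibit a solution on each segment, which suffices by uniqueness.

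Number the agents of a segment $1,\dots,k$, with violating neighbors $0$ and $k+1$. The latter may be absent at the end of a path. By symmetry, assume $y_0=1$. Call an agent *full* if $x_i=r_i$ and *empty* if $x_i=l_i$. Let $p$ be the first agent that is not full, with $p=k+1$ if there is none.

For $1\le i\le j\le k$, let $y^{i,j}$ be the profile that is affine on $[0,i]$, zero on $[i,j]$ and affine on $[j,k+1]$. If agent $k+1$ is absent, let it vanish from $i$ onward. Under this profile, only agents $i$ and $j$ of the segment can move.

Suppose first that $y_{k+1}=1$ or agent $k+1$ is absent. If all agents are full, take $y\equiv1$, and the segment is at rest. Otherwise take $y^{p,q}$, where $q$ is the last agent that is not full. No agent of the segment loses resource, and the profile changes only when another agent becomes full. This happens at most $k$ times.

Suppose now that $y_{k+1}=-1$. Let $q$ be the last agent that is not empty, with $q=0$ if there is none. While $p<q$, take $y^{p,q}$. Agent $p$ gains and agent $q$ loses, and each change of profile decreases $q-p$. Once $q\le p$, put $\mu=(k+1)/2$ and distinguish three cases.

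- If $p<\mu$, take $y^{p,p}$. Agent $p$ fills at the rate $1/p-1/(k+1-p)>0$.
- If $q>\mu$, take $y^{q,q}$. Agent $q$ empties in the same way.
- If $q\le\mu\le p$, take $y_i=1-i/\mu$. The segment is at rest.

These profiles are positive only at full agents and negative only at empty agents, so they are admissible. The interface moves monotonically toward $\mu$. Hence the segment has at most $2k$ changes of profile in the phase.

Each phase thus has at most $2n$ pieces. The velocities are rational numbers of $O(\log n)$ bits. Passing to the next breakpoint is an affine update whose coefficients have polynomial bit length, so bit lengths grow additively and the computation takes polynomial time. ∎

*Remark 4.1:* The hardness does not depend on the particular gain. For $f=0$, any positive continuous gain with divergent integral gives the same limit. Nor does it depend on an infeasible start, if piecewise linear costs are allowed. Give each source the cost $f^i=\operatorname{dist}(\cdot,I_i)$, and enlarge its interval to $[-7U,7U]$. Every other agent stays in its interval, where $\partial J_i\subseteq(t+1)^2\partial J_i$. So the trajectory constructed above, with $t=s$, solves (3) and is feasible at all times.

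## V. EXAMPLE AND APPLICATION

### A. An Oscillating Tree

*Example 1:* Apply Theorem 3.1 to the formula generating $W_1$ with $T=2^{k+1}$. By Lemma 3.2, one can take $m=O(k)$, so the tree has $O(k^3)$ agents. Since $\mathcal P_{[0,1]}[W_1]=0$, inequality (6) gives $x_o/\kappa=W_1\pm0.1$ on $[0,T]$. Agent $o$ therefore goes from at most 10% full to at least 90% full and back $2^k$ times, although $J$ decreases throughout. In particular, the trajectory has $2^{\Omega(n^{1/3})}$ linear pieces.

### B. The Time of Entering the Feasible Region

Let $t^*$ be the first time at which the solution of (3) is feasible.

*Corollary 5.1:* Consider box instances on trees of maximum degree three, with one additional constraint $\nu(x_o-\kappa/2)\le0$, where $\nu>0$ is rational and Assumption 2.1 of [1] still holds. For every fixed polynomial $p$ with nonnegative integer coefficients, approximating $t^*$ within the factor $2^{p(n)}$ is PSPACE-hard.

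*Proof:* Take the instance of Theorem 4.1, with trajectory $x$. Put
$$t_1=4^{p(n)}U,\qquad s_1=\frac{(t_1+1)^3-1}{3}\ge U,\qquad\nu=\frac{\kappa}{3ns_1}.$$
Add the constraint, and let $\hat x$ be the new trajectory in the time $s$. Slater's condition still holds, since all intervals contain $0$ and there is a ground.

If the sentence is true, (12) shows that the new constraint is never active. Hence $\hat x=x$, and $t^*\le U$ because $t\le s$.

Suppose that the sentence is false. The new penalty term has subgradients of norm at most $\nu$. By (2) and monotonicity,
$$\frac12\frac{\mathrm d}{\mathrm ds}\|\hat x-x\|_*^2\le\nu\sqrt n\,\|\hat x-x\|_*,$$
so $\|\hat x(s)-x(s)\|\le\nu ns$. Since $x(s_1)=x^\infty$, we obtain $\hat x_o(s_1)\ge0.9\kappa-\kappa/3>\kappa/2$. Feasible points are equilibria, so $t^*>t_1=4^{p(n)}U$. An approximation within the factor $2^{p(n)}$ separates the two cases. ∎

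## VI. CONCLUSIONS

This paper has determined how the difficulty of predicting algorithm (3) depends on the maximum degree of the network, for one resource, zero cost, interval constraints and unit weights. The selected solution is computable in polynomial time for degree two, and predicting it is PSPACE-complete for degree three, even on trees. Unless P = PSPACE, the selected solution on trees is therefore not the solution of any auxiliary problem that can be constructed and solved in polynomial time, such as a projection onto the optimal set. The hard instances have an initial violation exponentially larger than the capacity of the observed agent, and Theorem 4.2 shows that prediction is easy when this ratio is polynomial. The case of trees with a bounded number of initially violating agents remains open.
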